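# EXACT TAIL CONDITIONS FOR POSTERIOR CONSISTENCY WITH LÉVY DRIVEN MARKOV HAZARD RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Lévy driven Markov prior of Nieto-Barajas and Walker (2004), in a class that includes their constant hazard specification with a gamma prior on the decay rate. The data may be independently right censored, and $U$ denotes the observed time. We prove that the posterior for the law of the observations is almost surely consistent in total variation at every density for which $U$ has a finite mean. No shape, positivity or entropy condition is needed. For the constant hazard specification and densities of finite entropy we find the exact tail conditions. Consistency holds almost surely if and only if $\mathrm EU<\infty$, and in probability if and only if $u\,\mathrm P(U>u)\to0$. In this setting an infinite mean makes the posterior for every survival probability concentrate at one along a random subsequence.

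**Key words and phrases:** Bayes nonparametrics, consistency, heavy tails, inconsistency, Kullback-Leibler support, Lévy driven Markov process, right censoring.

## 1. Introduction

This paper asks which survival distributions can be learned with a Lévy driven Markov prior. Hazard rates that are kernel mixtures of an increasing process go back to Dykstra and Laud (1981) and Lo and Weng (1989), and a general posterior calculus is given in James (2005). Nieto-Barajas and Walker (2004), henceforth NW, use shocks that decay exponentially at a rate $a$, and they give $a$ a prior.

Theorem 6 of NW states weak consistency, for uncensored data, at a density $f_0$ which satisfies two moment conditions and has finite entropy. The true hazard rate must also be finite at the origin, positive elsewhere, and itself a mixture of exponentially decaying shocks. De Blasi, Peccati and Prünster (2009, Theorem 6) allow censoring, with a fixed decay rate and infinitely many shocks in each interval. They obtain weak consistency under moment conditions, for positive differentiable hazard rates that start at zero and have a bounded rate of decay. Del Sole, Lijoi and Prünster (2026, Theorem 4) extend this to hierarchical priors. All three results verify the Kullback-Leibler condition of Schwartz (1965), and none says whether a moment condition is needed.

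For other priors, Castillo and van der Pas (2021) obtain rates and limit laws on a bounded interval, for hazard rates bounded away from zero and infinity. Kim and Lee (2001) show that neutral to the right priors can be inconsistent. General alternatives to the Kullback-Leibler condition are studied by Kleijn and Zhao (2013).

We work mainly with priors whose shock intensity is of order $a$, as in both numerical examples of NW. The precise conditions are (A1)-(A3) below.

* Under (A1) and (A2), a finite mean alone gives consistency, in total variation and with censoring (Theorem 5). This covers densities outside the Kullback-Leibler support of the prior.
* Under (A1)-(A3), and among densities of finite entropy, the finite mean is also necessary for almost sure consistency. A strictly weaker tail condition is necessary and sufficient for consistency in probability (Theorem 8).
* Under the same conditions, an infinite mean makes the posterior assert, infinitely often, that almost nobody fails before any given time (Theorems 7 and 8).

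Section 2 describes the model and Section 3 the conditions on the prior. Section 4 contains bounds for the numerator and denominator of the posterior. Consistency is proved in Section 5 and the exact conditions are obtained in Section 6. Examples are given in Section 7 and a discussion in Section 8.

As for notation, $\mathrm{Ga}(\alpha,\beta)$ is the gamma law with mean $\alpha/\beta$ and $I(\cdot)$ is an indicator. We write $\mathrm E$ for expectation under the prior, and $\mathrm P_0$, $\mathrm E_0$ for probability and expectation under the true law of the data. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise they depend only on the prior, and a subscript shows any further dependence.

## 2. Background and Model

Let $a>0$ have prior $\pi$. Given $a$, let $L$ be the random measure on $[0,\infty)$ with a jump $L\{0\}$ at zero and jumps of sizes $\nu_j$ at times $s_j$. The points $(s_j,\nu_j)$ form a Poisson process on $(0,\infty)^2$ with intensity $\rho_a(s,\nu)\,ds\,d\nu$, and $L\{0\}\sim\mathrm{Ga}(\alpha_0,\beta_0)$ is independent of everything else. The hazard rate and cumulative hazard are
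$$x(t)=\int_{[0,t]}e^{-a(t-s)}\,dL(s),\qquad Z(t)=\int k(t,s)\,dL(s),\qquad k(t,s)=\frac{1-e^{-a(t-s)^+}}{a}.$$
Put $S=e^{-Z}$, $F=1-S$ and $f=xS$, and let $\Pi$ be the joint law of $(a,L)$. We often use the facts that
$$e^{at}x(t)\ \text{is non-decreasing},\qquad k(t,s)\le\min(t,1/a)\,I(s<t).\tag{1}$$

The lifetimes $T_i$ are i.i.d. with an arbitrary density $f_0$ on $(0,\infty)$. The functions $F_0$, $S_0$, $Z_0$ and $x_0$ correspond to $f_0$, and $\tau_0=\sup\{t:S_0(t)>0\}$. The censoring times $T_i'$ are i.i.d. with an arbitrary law $G$ on $(0,\infty]$ and are independent of the lifetimes. Put $\bar G(t)=G[t,\infty]$, so that $\bar G\equiv1$ means no censoring. We observe $X_i=(U_i,\Delta_i)$, where $U_i=\min(T_i,T_i')$ and $\Delta_i=I(T_i\le T_i')$. Since $Z_0(T)$ is standard exponential, $\mathrm E_0Z_0(U)\le1$.

With respect to a measure that depends only on $G$, an observation has density $p_f(X)=x(U)^\Delta e^{-Z(U)}$. Write $p_0=p_{f_0}$. The posterior is
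$$\Pi_n(A)=\frac1{\Lambda_n}\int_A\prod_{i=1}^np_f(X_i)\,d\Pi,\qquad \Lambda_n=\int\prod_{i=1}^np_f(X_i)\,d\Pi .$$
Let
$$d(f,f_0)=\int_0^\infty|f-f_0|\,\bar G,\qquad A_\varepsilon=\{d(f,f_0)>\varepsilon\}.$$
Since $\int|S-S_0|\,dG\le d(f,f_0)$, the $L_1$ distance between $p_f$ and $p_0$ lies between $d$ and $2d$. We call the posterior *consistent almost surely*, or *in probability*, if $\Pi_n(A_\varepsilon)\to0$ in that sense for every $\varepsilon>0$.

The part of the integral $d$ beyond a time $\tau$ is at most $\bar G(\tau)\{S(\tau)+S_0(\tau)\}$. Also $\bar G(\tau)|S(\tau)-S_0(\tau)|\le\int_0^\tau|f-f_0|\bar G$. Hence
$$d(f,f_0)\le2\int_0^\tau|f-f_0|\,\bar G+2S_0(\tau).\tag{2}$$
The case $\bar G\equiv1$ of (2) gives $\|f-f_0\|_1\le2d(f,f_0)/\bar G(\tau)+2S_0(\tau)$. So, if $\bar G$ never vanishes, consistency is the same as $L_1$ consistency for the lifetime density.

Some of our results use the finite entropy condition
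$$\mathrm E_0\{\Delta\log^+f_0(U)\}=\int f_0\,(\log^+f_0)\,\bar G<\infty.\tag{E}$$
It corresponds to condition (ii) in Theorem 6 of NW, and holds for all bounded densities.

## 3. Prior Specifications

We use the following conditions.

**(A1)** There are $c_0,b,\theta>0$ and a function $\bar\rho$ with $\int(e^{\theta\nu}-1)\bar\rho(\nu)\,d\nu<\infty$ such that, for all $s,\nu>0$ and $\pi$-almost all $a$,
$$c_0\,a\,e^{-b\nu}\le\rho_a(s,\nu)\le a\,\bar\rho(\nu).$$

**(A2)** $\mathrm Ee^{\theta a}<\infty$ for some $\theta>0$, and $\pi[r,2r]\ge e^{-Cr}$ for all large $r$.

**(A3)** $\int\bar\rho(\nu)\,d\nu<\infty$, and $\pi[r,2r]\ge c\,r^{C}$ for $0<r\le1$.

The constant hazard specification of NW (their Section 4) has $\rho_a(s,\nu)=apq\,e^{-q\nu}$ and $L\{0\}\sim\mathrm{Ga}(p,q)$. Here $x$ is a stationary gamma process run at speed $a$, as in Barndorff-Nielsen and Shephard (2001). With any gamma prior for $a$, all three conditions hold. This is the prior of Example 2 of NW.

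Conditions (A1) and (A2) also cover the generalized gamma intensities $a\nu^{-1-\sigma}e^{-q\nu}$, with $0\le\sigma<1$ and $q>0$. They cover the non-stationary priors of Lemma 5 of NW as well, provided the prior mean and variance functions lie between positive constants and have bounded derivatives, and the gamma prior is truncated to large enough $a$.

Assume (A1) and (A2). By convexity, $e^{\theta\nu y}-1\le y(e^{\theta\nu}-1)$ for $0\le y\le1$. The Laplace functional of a Poisson process then gives
$$\mathrm E(e^{\theta x(t)}\mid a)\le\mathrm E e^{\theta L\{0\}}\,e^{\chi(\theta)},\qquad \mathrm E(e^{\theta L[0,\tau]}\mid a)\le\mathrm E e^{\theta L\{0\}}\,e^{a\tau\chi(\theta)},$$
where $\chi(\theta)=\int(e^{\theta\nu}-1)\bar\rho(\nu)\,d\nu\to0$ as $\theta\to0$. Thus, for some $\theta>0$ and $\theta_\tau>0$,
$$\sup_t\mathrm Ee^{\theta\{a+x(t)\}}<\infty,\qquad \mathrm Ee^{\theta_\tau L[0,\tau]}<\infty.\tag{3}$$

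Let $\psi(y)=\int(1-e^{-\nu y})\bar\rho(\nu)\,d\nu$. Separating small from large $\nu$ shows that, for every $\eta>0$,
$$\psi(y)\le\min(Cy,\ \eta y+C_\eta).\tag{4}$$
Under (A3), $\psi$ is bounded.

## 4. Posterior Bounds

Conditions (A1) and (A2) are in force in this section. When (E) fails, the likelihood of $f_0$ is too large to serve as a reference. We therefore set aside a small fraction of the observations, much as contaminated observations are treated in robust testing (Huber (1965)). For these observations the reference is a product of cell counts.

For $r>0$, define the cells $J_k=(k/r,(k+1)/r]$, $k\ge0$.

**Lemma 1.** *Let $1\le m\le n$, $0<r\le n$ and $t_1,\dots,t_m>0$. Let $N_i$ be the number of the $t_j$ in the cell that contains $t_i$. Then*
$$\Big\{\mathrm E\prod_{i=1}^mf(t_i)^2\Big\}^{1/2}\le\Big(\frac{Cn}{m}\Big)^m\prod_{i=1}^mN_i .$$

**Proof.** By (1) and the inequality $1-e^{-y}\ge y/(1+y)$, we have $Z(t+1/r)-Z(t)\ge x(t)/(r+a)$. The same inequality then gives
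$$F(t+1/r)-F(t)\ge\frac{f(t)}{r+a+x(t)}.$$
Let $t_i\in J_{k(i)}$, and let $P_k$ be the mass that $F$ gives to $J_k\cup J_{k+1}$. Then $f(t_i)\le\{r+a+x(t_i)\}P_{k(i)}$. Since $\sum_iP_{k(i)}/N_i\le\sum_kP_k\le2$, the inequality of arithmetic and geometric means gives
$$\prod_iP_{k(i)}\le(2/m)^m\prod_iN_i.$$
By (3), the $L_{2m}$ norm of $r+a+x(t_i)$ is at most $n+Cm\le Cn$. Hölder's inequality completes the proof. ∎

The next proof uses tests on growing partitions, a device of Barron (1988, 1989). It also uses a sieve with exponentially small complement, as in Barron, Schervish and Wasserman (1999).

**Lemma 2.** *For every $\varepsilon>0$ there are $\gamma,\delta_0>0$, depending only on $\varepsilon$, $f_0$, $G$ and the prior, with the following property. Let $B$ be a Borel set with $\mathrm P_0(X\in B)\le\delta_0$, and let $\mathcal B=\{i\le n:X_i\in B\}$. Then almost surely, for all large $n$,*
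$$\int_{A_\varepsilon}\prod_{i=1}^np_f(X_i)\,d\Pi\le e^{-\gamma n}\,Q_n\prod_{i\notin\mathcal B}p_0(X_i),\qquad Q_n=\Big\{\mathrm E\prod_{i\in\mathcal B}p_f(X_i)^2\Big\}^{1/2}.$$

**Proof.** Take $\tau>0$ with $S_0(\tau)\le\varepsilon/4$. By (2), $\int_0^\tau|f-f_0|\bar G>\varepsilon/4$ on $A_\varepsilon$. Put $\xi=\varepsilon/16$ and divide $(0,\tau]$ into $K=\lceil n\xi^2/32\rceil$ equal intervals. Let
$$\mathcal S_n=\{L[0,\tau]\le\xi K/(2\tau)\}.$$
By (3), $\Pi(\mathcal S_n^c)$ is exponentially small in $n$.

The function $f(t)\bar G(t)-L[0,t]$ is non-increasing, because $x(t)\le x(s)+L(s,t]$ for $s<t$ and $S\bar G\le1$ is non-increasing. It follows that $f\bar G$ has total variation at most $2L[0,\tau]$ on $[0,\tau]$. So on $\mathcal S_n$ it is within $\xi$, in $L_1[0,\tau]$, of the step function formed by its averages on the $K$ intervals. The same holds for the fixed integrable function $f_0\bar G$ when $n$ is large.

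On $A_\varepsilon\cap\mathcal S_n$, the absolute values of the integrals of $(f-f_0)\bar G$ over the intervals therefore sum to more than $2\xi$. Consider the $2^K$ events $\Gamma$ of the form $\{\Delta=1,\ U\text{ lies in a given union of the intervals}\}$. For one of them, $|\mathrm P_f(\Gamma)-\mathrm P_0(\Gamma)|>\xi$.

Let $\delta=\mathrm P_0(X\in B)\le\min(\xi/2,1/4)$. Let $\mathrm P'$ be the law of $X$ given $X\notin B$, with density $p'$. Since $|\mathrm P'(\Gamma)-\mathrm P_0(\Gamma)|\le\delta$, the event just found has $|\mathrm P_f(\Gamma)-\mathrm P'(\Gamma)|>\xi/2$.

Condition on $\mathcal B$ and $(X_i)_{i\in\mathcal B}$. The remaining observations are then i.i.d. from $\mathrm P'$. Let $\Omega_n$ be the event that there are at least $n/2$ of them and that, for every $\Gamma$, the fraction of them in $\Gamma$ is within $\xi/4$ of $\mathrm P'(\Gamma)$. By Hoeffding's inequality, when the first requirement holds the second fails with probability at most $2^{K+1}e^{-n\xi^2/16}$. This is summable, so $\Omega_n$ holds for all large $n$ almost surely. If the remaining observations came instead from $\mathrm P_f$, with $f$ in $A_\varepsilon\cap\mathcal S_n$, then $\Omega_n$ would have probability at most $e^{-n\xi^2/16}$.

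Put $d\Pi'=\prod_{i\in\mathcal B}p_f(X_i)\,d\Pi$. By Fubini's theorem and the Cauchy-Schwarz inequality, the conditional expectation of
$$I(\Omega_n)\int_{A_\varepsilon}\prod_{i\notin\mathcal B}\frac{p_f}{p'}(X_i)\,d\Pi'$$
is at most $Q_n\{e^{-n\xi^2/16}+\Pi(\mathcal S_n^c)^{1/2}\}$. For large $n$ this is below $Q_ne^{-3\gamma n}$, with $\gamma>0$ not depending on $B$. By Markov's inequality and the Borel-Cantelli lemma, the integral is eventually at most $Q_ne^{-2\gamma n}$. Finally, $p'=p_0/(1-\delta)$ outside $B$, and $1/(1-\delta)\le e^\gamma$ if $\delta_0$ is small enough. ∎

We turn to the denominator. The first step shows that any regular hazard rate can be imitated once $a$ is large.

**Lemma 3.** *Let $g$ be bounded and uniformly continuous on $[0,\infty)$ with $\inf g>0$, and let $0<\eta\le1/2$. There is $a_0$ such that the following holds for all $a\ge a_0$ and $\tau>0$. Put $h=\eta/a$ and $v_j=a\int_{jh-h}^{jh}g$ for $1\le j\le\lceil\tau/h\rceil$. Suppose $L_1$ consists of a jump at zero with size in $[g(0),(1+\eta)g(0)]$ and, for each $j$, one jump in $(jh-h,jh]$ with size in $[v_j,(1+\eta)v_j]$. Then its hazard rate and cumulative hazard satisfy*
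$$x_1(t)\ge e^{-3\eta}g(t)\quad(0<t\le\tau),\qquad Z_1(t)\le(1+\eta)\int_0^{\min(t,\tau)}g+\eta\quad(t>0).$$

**Proof.** The function $g_a(t)=g(0)e^{-at}+a\int_0^te^{-a(t-s)}g(s)\,ds$ converges uniformly to $g$ as $a\to\infty$. Moving mass within an interval of length $h$ changes $e^{-a(t-s)}$ by a factor of at least $e^{-\eta}$. So, for $t\in(jh-h,jh]$,
$$x_1(t)\ge e^{-\eta}\{g_a(t)-v_j\}\ge e^{-\eta}\{1-\eta-o(1)\}g(t),$$
uniformly in $t$. The first bound follows because $1-\eta>e^{-2\eta}$. The second follows from
$$Z_1(t)\le\frac{L_1[0,t]}a\le(1+\eta)\Big\{\frac{g(0)}a+\int_0^{\min(t,\tau)+h}g\Big\}.\qquad∎$$

Fix $r>0$ and a set of indices $\mathcal B$. Let $\mathcal B_1=\{i\in\mathcal B:\Delta_i=1\}$ and $m=|\mathcal B_1|$. Define $k(i)$ by $U_i\in J_{k(i)}$, and let $\mathcal K=\{0\}\cup\{k(i):i\in\mathcal B_1\}$. Let $Y(s)=\sum_{i\le n}I(U_i>s)$. For positive numbers $w=(w_k)_{k\in\mathcal K}$, which may depend on the data, put
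$$\begin{aligned}R_n(r,w)={}&\sum_{i\in\mathcal B_1}(4-\log w_{k(i)})+4\sum_{k\in\mathcal K}w_k\sum_{i=1}^n\min(U_i,1/r)\\&+C_0\sum_{k\in\mathcal K}\{1+w_k+\log^+(1/w_k)\}+2r\int_0^\infty\psi\{Y(s)/r\}\,ds-\log\pi[r,2r].\end{aligned}\tag{5}$$
Here $C_0$ is a large enough constant depending only on the prior.

**Lemma 4.** (i) *If $\mathcal B=\{1,\dots,n\}$, then $\log\Lambda_n\ge-R_n(r,w)$ for all $r$ and $w$.*

(ii) *Let $0<\eta\le1/2$, $0<\tau<\tau_0$ and $M>0$. Put*
$$B=\{U>\tau\}\cup\{U\le\tau,\ \Delta=1,\ x_0(U)>M\},\qquad H(\tau)=(1+\tau)^2+Z_0(\tau),\tag{6}$$
*and $\mathcal B=\{i\le n:X_i\in B\}$. There is a constant $r_0$, which may depend on all of these quantities, such that almost surely, for all large $n$, all $r\ge r_0$ and all $w$,*
$$\log\Lambda_n\ge\sum_{i\notin\mathcal B}\log p_0(X_i)-n\big[10\eta+\mathrm E_0\{Z_0(U);B\}\big]-C_\eta\,rH(\tau)-R_n(r,w).$$
*The constant $C_\eta$ does not depend on $\tau$ or $M$.*

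**Proof.** Fix $a\in[r,2r]$. By (A1), the Poisson process is a superposition of three independent layers, of which the first two have intensity $(c_0/2)ae^{-b\nu}$. Write $L\{0\}$ as a sum of two independent $\mathrm{Ga}(\alpha_0/2,\beta_0)$ variables, and attach one to each of the first two layers.

*The second layer.* Require its jump at zero to lie in $[w_0,2w_0]$. This has probability at least $cw_0^{\alpha_0/2}e^{-2\beta_0w_0}$. For each $k\in\mathcal K\setminus\{0\}$, require exactly one of its points in $J_{k-1}\times[w_k,2w_k]$. These rectangles are disjoint, and the mean count in the $k$th lies between $(c_0/2)w_ke^{-2bw_k}$ and $c_0/b$. So the log probability of all the requirements is at least
$$-C\sum_{k\in\mathcal K}\{1+w_k+\log^+(1/w_k)\}.$$
The required jumps generate functions $x_2$ and $Z_2$ with
$$x_2\ge e^{-4}w_k\ \text{ on }J_k\quad(k\in\mathcal K),\qquad Z_2(t)\le2\min(t,1/r)\sum_kw_k.$$

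*The remaining jumps.* Below we also prescribe the initial jump of the first layer, and its points in certain rectangles. These generate $x_1$ and $Z_1$. All the points not prescribed form an independent Poisson process with intensity at most $a\bar\rho(\nu)$, which generates $Z_3$. The likelihood is at least
$$\prod_i\{x_1(U_i)+x_2(U_i)\}^{\Delta_i}e^{-Z_1(U_i)-Z_2(U_i)}\times\exp\Big\{-\sum_iZ_3(U_i)\Big\}.$$
By (1), $\sum_ik(U_i,s)\le Y(s)/r$. As in Theorem 2 of NW, the mean of the last factor is given by the Laplace functional. It is at least $\exp[-2r\int\psi\{Y(s)/r\}\,ds]$.

*The first layer, part* (i). Require only that its initial jump lies in $[w_0,2w_0]$. Then $Z_1(t)\le2w_0\min(t,1/r)$. Multiplying the bounds and integrating over $a\in[r,2r]$ gives (i).

*The first layer, part* (ii). On $[0,\tau]$ let $g_*=\min(x_0,M)+\iota$, where $\iota=\eta/(1+\tau)$. Choose a continuous $g$ with $\iota\le g\le M+\iota$ such that
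$$\int_0^\tau|g-g_*|\le\eta,\qquad\mathrm E_0\big[\Delta\,|\log\{g(U)/g_*(U)\}|;\,U\le\tau\big]\le\eta.$$
This is possible by bounded convergence, since uncensored times have a density. Extend $g$ as a constant beyond $\tau$. Note that $\int_0^{\min(t,\tau)}g\le Z_0\{\min(t,\tau)\}+2\eta$.

Require the initial jump to be as in Lemma 3, and require exactly one point in each rectangle $(jh-h,jh]\times[v_j,(1+\eta)v_j]$. The mean count in this rectangle lies between $(c_0/2)\eta^2v_je^{-2bv_j}$ and $c_0/b$, and $v_j\ge\eta\iota$. Thus the $j$th requirement has log probability at least
$$-C-\log\{(1+\tau)/\eta^4\}-2bv_j.$$
There are at most $a\tau/\eta+1$ rectangles, and $\sum_jv_j\le a\{Z_0(\tau)+2\eta\}+\eta\sup g$. The requirement on the initial jump has a positive probability that does not depend on $a$. Hence, if $r_0$ is large enough, the total log probability is at least $-C_\eta rH(\tau)$.

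Take also $r_0\ge a_0$. Lemma 3 gives $Z_1(U_i)\le(1+\eta)Z_0(U_i)+4\eta$ for all $i$, and $x_1(U_i)\ge e^{-3\eta}g(U_i)$ for $i\notin\mathcal B$. Moreover, $x_0(U_i)\le g_*(U_i)$ for uncensored $i\notin\mathcal B$. Therefore
$$\begin{aligned}&\sum_{i\notin\mathcal B}\Delta_i\log x_1(U_i)-\sum_{i=1}^nZ_1(U_i)-\sum_{i\notin\mathcal B}\log p_0(X_i)\\&\qquad\ge-7\eta n-\sum_{i:\,U_i\le\tau}\Delta_i\Big|\log\frac{g(U_i)}{g_*(U_i)}\Big|-\eta\sum_{i=1}^nZ_0(U_i)-\sum_{i\in\mathcal B}Z_0(U_i).\end{aligned}$$
The right side involves neither $r$ nor $w$. By the strong law it is eventually at least $-n[10\eta+\mathrm E_0\{Z_0(U);B\}]$. Use $x_2$ for the observations in $\mathcal B_1$, multiply the bounds, and integrate over $a\in[r,2r]$ to obtain (ii). ∎

## 5. Consistency

**Theorem 5.** *Assume* (A1) *and* (A2). *Let $f_0$ be any density and $G$ any censoring law with $\mathrm E_0U<\infty$. Then, for every $\varepsilon>0$,*
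$$\limsup_{n\to\infty}n^{-1}\log\Pi_n(A_\varepsilon)<0\quad\text{almost surely.}$$

**Proof.** Take $\gamma$ and $\delta_0$ from Lemma 2. Let $B$ be as in (6), with $\delta=\mathrm P_0(X\in B)\le\delta_0$. We use decay rates proportional to the sample size, so let $r=\lambda n$ with $0<\lambda\le1$. The numbers $\eta$, $\tau$, $M$ and $\lambda$ are chosen below.

Let $n_k$ be the number of $i\in\mathcal B_1$ with $U_i\in J_k$. Put $N_i=n_{k(i)}$ and $w_k=\lambda\max(n_k,1)$. Then $|\mathcal K|\le m+1$ and $\sum_kw_k\le\lambda(m+1)$. In (5), use the second bound of (4) for $s\le\tau$ and the first for $s>\tau$. Together with (A2) this gives, for large $n$,
$$R_n\le-\sum_{i\in\mathcal B_1}\log N_i+C(m+1)\log\frac e\lambda+2\eta\sum_{i=1}^nU_i+C_\eta\lambda nH(\tau)+C\sum_{i=1}^n(U_i-\tau)^+ .$$
Censored observations have $p_f\le1$. So Lemma 1 gives, with $C\ge e$,
$$\log Q_n\le\sum_{i\in\mathcal B_1}\log N_i+m\log(Cn/m).$$

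Now divide the bound of Lemma 2 by that of Lemma 4(ii). Both $\prod_{i\notin\mathcal B}p_0(X_i)$ and $\prod N_i$ cancel. Since $\lim m/n\le\delta$, almost surely
$$\begin{aligned}\limsup_n n^{-1}\log\Pi_n(A_\varepsilon)\le{}&-\gamma+(10+2\mathrm E_0U)\eta+C_\eta\lambda H(\tau)\\&+\mathrm E_0\{Z_0(U);B\}+C\,\mathrm E_0(U-\tau)^++C\delta\log\frac e\lambda+\delta\log\frac C\delta .\end{aligned}\tag{7}$$
The constants here do not depend on $\tau$, $M$ or $\lambda$, and we may take $C_\eta\ge1$.

Fix $\eta$ with $(11+2\mathrm E_0U)\eta\le\gamma/2$, and set $\lambda=\eta/\{C_\eta H(\tau)\}$. The first line on the right of (7) is then at most $-\gamma/2$.

Let $M\to\infty$, so that $B$ decreases to $\{U>\tau\}$. Then let $\tau\uparrow\tau_0$, so that $\mathrm P_0(U>\tau)\to0$. We have
$$\mathrm P_0(U>\tau)\log H(\tau)\le\mathrm P_0(U>\tau)\{2\tau+Z_0(\tau)\}\le\mathrm E_0\{2U+Z_0(U);U>\tau\}\to0 .$$
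So the second line of (7) tends to zero. Choose $\tau$ and $M$ for which it is below $\gamma/4$ and $\delta\le\delta_0$. ∎

Under (A1), $\mathrm EZ(t)\le Ct$, so the two moment conditions in Theorem 6 of NW reduce to a finite mean. Theorem 5 removes every other assumption on $f_0$.

NW also allow Lévy measures that need not satisfy (A1). For these we keep the moment and entropy conditions, but the assumptions on the form of $x_0$ can still be dropped.

**Proposition 6.** *In place of* (A1) *and* (A2), *suppose that $\pi$ has unbounded support and that, given $a$, the Poisson intensity is $e^{-\nu\beta(s)}\,d\nu\,d\alpha(s)$. Here $\alpha$ and $\beta$ may depend on $a$. Assume that $\alpha$ is continuous and charges every open interval, that $0<\beta<\infty$, that $\int_0^td\alpha/\beta<\infty$ for all $t$, and that $Z(\infty)=\infty$ almost surely. If $\mathrm E_0U<\infty$, $\mathrm E_0\mathrm EZ(U)<\infty$ and* (E) *holds, then the posterior for the law of $X$ is almost surely weakly consistent.*

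**Proof.** By Schwartz (1965), it suffices to show that $\Pi\{\mathrm E_0\log(p_0/p_f)<10\eta\}>0$ for each $0<\eta\le1/2$. Write $p_{[g]}$ for the density of $X$ under the hazard rate $g$.

Take $0<\iota\le1$ with $\iota\mathrm E_0U\le\eta$, and let $g_*=\min(x_0,M)I_{[0,\tau]}+\iota$. With $B$ as in (6),
$$\log(p_0/p_{[g_*]})\le\iota U+I(B)\{\Delta\log^+f_0(U)+\log(1/\iota)+Z_0(U)\}.$$
For suitable $\tau$ and $M$ the right side has mean at most $2\eta$. Approximating $g_*$, we find a continuous $g\ge\iota$, equal to $\iota$ beyond $\tau$, with $\mathrm E_0\log(p_0/p_{[g]})\le3\eta$ and $\mathrm E_0\int_0^Ug\le2$.

Take $a_0$ from Lemma 3. Fix $a\ge a_0$ with $\mathrm E_0\mathrm E\{Z(U)\mid a\}<\infty$; such $a$ have positive prior mass. Let $\tau'>\tau$ be a multiple of $h$. With positive probability, the restriction of $L$ to $[0,\tau']$ has the form in Lemma 3. On this event, (1) gives $x(t)\ge e^{-3\eta-a(t-\tau')^+}g(t)$ for all $t>0$. Hence
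$$\mathrm E_0\log(p_0/p_f)\le9\eta+a\,\mathrm E_0(U-\tau')^++\mathrm E_0Z_3(U),$$
where $Z_3$ is generated by the jumps after $\tau'$.

Given $a$, the last term is independent of the event. Its mean is at most $\mathrm E_0[\mathrm E\{Z(U)\mid a\};U>\tau']$, which tends to zero as $\tau'\to\infty$. So does $\mathrm E_0(U-\tau')^+$. Markov's inequality finishes the proof. ∎

## 6. Inconsistency and Exact Conditions

Let $D_n=\max_{i\le n}U_i$. A single survivor to time $D_n$ is very unlikely under the prior unless $a$ is small. But a small $a$ prevents the hazard rate from decreasing at early times. The next result shows that the size of $D_n/n$ decides which effect prevails.

**Theorem 7.** *Assume* (A1)-(A3) *and* (E), *and let $\varepsilon,t>0$.*

(i) *If $\mathrm E_0\log(2+U)<\infty$, there is $\kappa>0$ such that almost surely, for all large $n$ with $D_n\le\kappa n$,*
$$\Pi_n(A_\varepsilon)\le e^{-\kappa n}.$$

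(ii) *If $\mathrm E_0\log(2+U)<\infty$ and $\mathrm E_0U=\infty$, there is $K$ such that almost surely, for all large $n$ with $D_n\ge Kn$,*
$$\Pi_n\{F(t)\ge\varepsilon\}\le e^{-n}.$$

(iii) *If $\mathrm E_0\log(2+U)=\infty$, then almost surely the bound in* (ii) *holds for all large $n$ with $D_n\ge n^2$.*

**Proof.** (i) Lemma 2 with $B$ empty bounds the numerator by $e^{-\gamma n}\prod_ip_0(X_i)$. For the denominator, use Lemma 4(ii) with $B$ as in (6). Take a fixed $r\ge\max(r_0,1)$ with $\pi[r,2r]>0$, and $w_k=\eta(1+k/r)^{-2}$. Then
$$\sum_kw_k\le2\eta r,\qquad-\log w_{k(i)}\le\log(1/\eta)+2\log(1+U_i).$$
Since $\psi$ is bounded and $Y$ vanishes beyond $D_n$,
$$R_n\le8\eta n+C_\eta\sum_{i\in\mathcal B}\log(2+U_i)+CrD_n+O(1).$$
Also $\log p_0(X)\le\Delta\log^+f_0(U)$. So almost surely, for all large $n$,
$$\log\Pi_n(A_\varepsilon)\le-\gamma n+CrD_n+n\big[19\eta+\mathrm E_0\{Z_0(U)+\Delta\log^+f_0(U)+C_\eta\log(2+U);B\}\big].$$
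Choose $\eta$, and then $\tau$ and $M$, so that the bracket is at most $\gamma/2$. This fixes $r$, and any small enough $\kappa$ will do.

(ii) and (iii) From here on, constants may depend on $\varepsilon$, $t$, $f_0$ and $G$. Put $W=\{F(t)\ge\varepsilon\}$ and
$$V_n=\sum_{i=1}^n\log(2+U_i),\qquad\Sigma_n(r)=\sum_{i=1}^n\min(U_i,1/r),\qquad\Phi_n=\inf_{0<r\le1}\{rD_n+\Sigma_n(r)\}.$$
We first show that almost surely, for all large $n$,
$$\log\Pi_n(W)\le-c\,\Phi_n+CV_n.\tag{8}$$

*The numerator.* Consider the Bayesian model, in which $(a,L)$ is drawn from $\Pi$ and the lifetimes are drawn from $F$. Write $\mathrm P$ and $\mathrm E$ for probability and expectation in this model, and let $\hat a=\min(a,1)$.

For $s\le u-1$ we have $k(u,s)\ge1/(1+a)$. So (A1) gives, for $u\ge1$,
$$\mathrm P(T>u\mid a)=\mathrm E(e^{-Z(u)}\mid a)\le\exp\Big[-\frac{c_0a(u-1)}{b\{b(1+a)+1\}}\Big]\le e^{-c\hat a(u-1)}.$$
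Thus $\hat aT$ has a finite exponential moment.

On $W$ we have $Z(t)\ge\varepsilon$. For $t\le u\le1/a$, the monotonicity in (1) gives
$$Z(u)\ge e^{-1}\int_0^ue^{as}x(s)\,ds\ge\frac u{et}\int_0^te^{as}x(s)\,ds\ge\frac{\varepsilon u}{et}.$$
Hence, given $(a,L)$, the variable $\min(T,1/\hat a)$ has an exponential moment that is bounded uniformly over $W$.

Taking $r=\hat a$ in the infimum shows that $\Phi_n\le\hat a\max_iT_i+\sum_i\min(T_i,1/\hat a)$. So, for a small $c_1>0$, the Cauchy-Schwarz inequality gives
$$\mathrm E(e^{c_1\Phi_n};W)\le\big(n\,\mathrm Ee^{2c_1\hat aT}\big)^{1/2}\Big\{\sup_W\mathrm E\big(e^{2c_1\min(T,1/\hat a)}\mid a,L\big)\Big\}^{n/2}\le e^{Cn}.$$
By Fubini's theorem, the left side is an upper bound for
$$\mathrm E_0\Big\{e^{c_1\Phi_n}\int_W\prod_{i=1}^n\frac{p_f}{p_0}(X_i)\,d\Pi\Big\}.$$
By (E) and the strong law, $\prod_ip_0(X_i)\le e^{Cn}$ eventually. Markov's inequality and the Borel-Cantelli lemma now show that almost surely, for all large $n$,
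$$\int_W\prod_{i=1}^np_f(X_i)\,d\Pi\le\exp(-c_1\Phi_n+Cn).\tag{9}$$

*The denominator.* There is $r_*\in[1/(1+D_n),1]$ with $r_*D_n+\Sigma_n(r_*)\le\Phi_n+2$. Indeed, raising $r$ to $1/(1+D_n)$ adds at most one to $rD_n$ and does not increase $\Sigma_n(r)$.

For $0<\zeta<1$, apply Lemma 4(i) with $r=\zeta r_*$ and $w_k=\zeta^2(1+k)^{-2}$. We have $\sum_kw_k\le2\zeta^2$ and $\Sigma_n(r)\le\Sigma_n(r_*)/\zeta$, and $\psi$ is bounded. So the second and fourth terms of (5) add up to at most $C\zeta(\Phi_n+2)$. Since $k(i)\le U_i$ and $V_n\ge n\log2$, the first and third terms are at most $C_\zeta V_n$. By (A3), so is the last. Therefore
$$\log\Lambda_n\ge-C\zeta\Phi_n-C_\zeta V_n.$$
Choose $\zeta$ with $C\zeta\le c_1/2$ and combine this with (9) to obtain (8).

*Conclusion.* By (8), it is enough to show that $\Phi_n\ge K'V_n$ for a suitably large constant $K'\ge1$. Since $\Sigma_n$ is non-increasing, for every $0<r_1\le1$,
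$$\Phi_n\ge\min\{r_1D_n,\ \Sigma_n(r_1)\}.\tag{10}$$

In case (ii), $V_n\le vn$ eventually, for a constant $v$. As $\mathrm E_0U=\infty$, we can fix $r_1$ with $\mathrm E_0\min(U,1/r_1)>K'v$. Put $K=K'v/r_1$. Then both terms in (10) are at least $K'V_n$ for all large $n$ with $D_n\ge Kn$.

In case (iii), take $r_1=1/\{2K'\log(2+D_n)\}$. For large $n$ with $D_n\ge n^2$,
$$r_1D_n\ge K'n\log(2+D_n)\ge K'V_n.$$
Also $\min(U_i,1/r_1)\ge2K'\log(2+U_i)-C_{K'}$, so that $\Sigma_n(r_1)\ge2K'V_n-C_{K'}n$. This eventually exceeds $K'V_n$, because $V_n/n\to\infty$. ∎

We can now give the exact conditions.

**Theorem 8.** *Assume* (A1)-(A3) *and* (E).

(i) *The posterior is consistent almost surely if and only if $\mathrm E_0U<\infty$.*

(ii) *It is consistent in probability if and only if $u\,\mathrm P_0(U>u)\to0$ as $u\to\infty$.*

(iii) *If $\mathrm E_0U=\infty$, then almost surely there is a subsequence along which $\Pi_n\{F(t)\ge\varepsilon\}\to0$ for all $t,\varepsilon>0$.*

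*When the condition in* (i) *or* (ii) *fails, the corresponding consistency fails even for weak neighbourhoods of $F_0$.*

**Proof.** Sufficiency in (i) is Theorem 5. If $u\mathrm P_0(U>u)\to0$, then $\mathrm E_0\log(2+U)<\infty$ and $\mathrm P_0(D_n>\kappa n)\le n\mathrm P_0(U>\kappa n)\to0$. So sufficiency in (ii) follows from Theorem 7(i).

If either condition fails, then $\mathrm E_0U=\infty$, and so $\bar G$ never vanishes. Choose $t$ and $\varepsilon$ with $F_0(t)>2\varepsilon$. The set $W=\{F(t)\ge\varepsilon\}$ is a weak neighbourhood of the continuous distribution $F_0$. It also contains a $d$-ball around $f_0$, since $d(f,f_0)\ge\bar G(t)|F(t)-F_0(t)|$.

Suppose $\mathrm E_0U=\infty$. By the second Borel-Cantelli lemma, $U_n\ge Kn$ infinitely often for every $K$. If moreover $\mathrm E_0\log(2+U)=\infty$, then $\mathrm E_0U^{1/2}=\infty$ and $U_n\ge n^2$ infinitely often. In either case Theorem 7 gives, almost surely,
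$$\liminf_n\Pi_n\{F(j)\ge1/j\}=0\quad\text{for every integer }j\ge1.$$
A diagonal choice proves (iii), and with it necessity in (i).

Finally, suppose $u_j\mathrm P_0(U>u_j)\ge c>0$ along a sequence $u_j\to\infty$. If $\mathrm E_0\log(2+U)<\infty$, take $K$ from Theorem 7(ii) and $n_j=\lfloor u_j/K\rfloor$. Then
$$\liminf_j\mathrm P_0(D_{n_j}\ge Kn_j)\ge1-e^{-c/K}>0 .$$
If $\mathrm E_0\log(2+U)=\infty$, then $\mathrm P_0(U>n^2)\ge1/n$ for infinitely many $n$. For these $n$, $\mathrm P_0(D_n\ge n^2)\ge1-e^{-1}$. In both cases Theorem 7 gives $\limsup_n\mathrm P_0\{\Pi_n(W)\le e^{-n}\}>0$. This proves necessity in (ii). ∎

## 7. Examples

We take uncensored data and the constant hazard specification, with a gamma prior for $a$.

**Example 1.** Let $f_0(t)=1/(t\log^2t)$ on $(0,1/e)$, so that $\int f_0\log^+f_0=\infty$. By (3), $\int f_0\log^+f\le\int f_0\,x<\infty$ with prior probability one. Hence $\int f_0\log(f_0/f)=\infty$ with prior probability one, and every Kullback-Leibler neighbourhood of $f_0$ has prior mass zero. Nevertheless, Theorem 5 gives almost sure $L_1$ consistency.

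**Example 2.** Let $S_0(t)=(1+t)^{-\vartheta}$. The hazard rate $\vartheta/(1+t)$ is bounded and positive, and is a mixture of shocks with decay rate one. For $\vartheta>1$ the posterior is consistent almost surely. For $\vartheta=1$ it is not even weakly consistent in probability. For $\vartheta<1$, the probabilities $\mathrm P_0(D_n<Kn)\le\exp\{-n(1+Kn)^{-\vartheta}\}$ are summable. Theorem 7(ii) then shows that, almost surely and along the whole sequence, the posterior for each $S(t)$ converges to the point mass at one.

**Example 3.** Let $S_0(t)=1/\{(1+t)\log(e+t)\}$. The density is bounded, the mean is infinite and $tS_0(t)\to0$. The posterior is $L_1$ consistent in probability, yet it is inconsistent on almost every infinite sequence of observations.

## 8. Discussion

For the priors satisfying (A1)-(A3), a random decay rate removes every restriction on the shape of the hazard rate. It also lets the largest observation affect inference at all times. Among densities of finite entropy, this produces the tail conditions familiar from the strong and weak laws of large numbers.

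Censoring protects against this effect. If follow-up ends at a fixed time, or more generally if the censoring time has a finite mean, Theorem 5 applies to every lifetime density without exception.

The necessity results use (E), a finite shock rate of order $a$, and prior mass near $a=0$. We do not claim them for the wider class in Proposition 6. Densities with both infinite entropy and infinite mean are not classified here, and we have not studied rates of contraction.
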